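# TOWARDS UNDERSTANDING THE RETURNS OF THE ATTACK BUDGET ON CATEGORICAL INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier with categorical inputs can resist single-feature attacks on almost every input and fall to a two-feature attack on almost every input. We show that, with independent features, the learning task never forces such a collapse. For any number of classes and any labelling, the optimal adversarial risk divided by the attack budget is non-increasing. This bound is sharp up to risk 1/2 and does not depend on the number of features or categories. It holds up to a constant for weakly coupled features. For every strictly positive input distribution it holds up to a factor $e^{\kappa\varepsilon^2/2}$, where $\varepsilon$ is the budget and $\kappa$ is the largest conditional log odds ratio between two features. The constant 1/2 in this exponent is optimal. As a consequence, with independent features, an objective built from single-feature perturbations has a minimum within a factor 3 of the optimal risk at any given budget.

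## 1 INTRODUCTION

Classifiers for text, security logs and gene sequences take categorical inputs, and an evasion attack on them replaces the values of a few features. Trying every single replacement is cheap, while the number of combinations grows exponentially with the budget. A defender therefore wants to know what small budgets reveal about large ones.

Let $d$ be the Hamming distance on $\mathcal X=\{1,\dots,m\}^n$, and let $(x,y)$ be a random input with its label.

**Definition 1** *For $f:\mathcal X\to\{1,\dots,K\}$ and an integer budget $\varepsilon\ge1$, the adversarial risk and the instability of $f$ are*

$$\mathcal R_\varepsilon(f)=P[\exists\hat x:\ d(x,\hat x)\le\varepsilon,\ f(\hat x)\ne y],$$

$$\mathcal B_\varepsilon(f)=P[\exists\hat x:\ d(x,\hat x)\le\varepsilon,\ f(\hat x)\ne f(x)].$$

*The optimal adversarial risk of the task is $\mathcal R^*_\varepsilon=\min_f\mathcal R_\varepsilon(f)$.*

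Note that $\mathcal B_\varepsilon(f)\le\mathcal R_\varepsilon(f)$. Anonymous (n.d.) assess adversarial risk by greedy search, arguing that the attack objective of a smooth classifier has approximately diminishing returns. They also observe that one-factor-at-a-time sensitivity analysis picks out the features that attacks use. This suggests two questions that involve no assumption on the classifier:

- **Q1** Does the attack budget have diminishing returns against a defender who may choose the classifier?
- **Q2** What does a one-factor-at-a-time test certify about attacks on many features?

For a fixed classifier, such a test certifies very little: $\mathcal R_1(f)$ can tend to 0 while $\mathcal R_2(f)$ tends to 1. Counting neighbours relates instabilities at different budgets only through a factor that grows with $n$ and $m$.

**First**, we prove that every classifier can be repaired, without labels, so that its risk extrapolates linearly. With independent features this gives

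$$\mathcal R^*_\varepsilon\le\frac{\varepsilon}{r}\,\mathcal R^*_r\qquad(1\le r\le\varepsilon)\tag{1}$$

for all $n$, $m$ and $K$. We also quantify the effect of dependence between features.

**Second**, we derive a two-sided assessment of $\mathcal R^*_\varepsilon$ from single-feature perturbations. In the other direction, we show that concentration of measure forces vulnerability already at budget one.

**Third**, we study explicit tasks. They show that the linear factor and the dependence exponent are optimal, that the repair is necessary, and that Eq. 1 cannot be strengthened to concavity.

## 2 RELATED WORK

*The optimal risk at a fixed budget* is characterized through optimal transport for two classes (Bhagoji et al., 2019; Pydi & Jog, 2020). García Trillos et al. (2023) give a multimarginal formulation for randomized multi-class classifiers. Yang et al. (2020) build robust classifiers by deleting samples until the classes are separated. Our repair is a deletion of this kind, and our contribution is to bound its cost by the instability at a smaller budget. Zhang et al. (2019) penalize instability at the target budget. Bungert & Stinson (2024) relate adversarial training to perimeter regularization as the budget tends to zero.

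*Isoperimetric arguments* show that the risk of a classifier must grow at least at a certain rate (Diochnos et al., 2018; Etesami et al., 2020). We bound the growth from above. The closest analogues are the theorems of Buser (1982) and Milman (2009), which derive boundary estimates from spectral or concentration estimates under curvature assumptions. The discrete Buser inequality of Klartag et al. (2016) concerns edge boundaries, whereas adversarial risk is a vertex boundary. We know of no earlier dimension-free bound of the form of Eq. 1.

*Our method* starts from Plünnecke's theory of commutative layered graphs (Plünnecke, 1970; Ruzsa, 1989; Petridis, 2011) and the related routing theorem of Lehman & Ron (2001). Lemmas 1 and 2 adapt their arguments to general vertex weights. For two classes and uniform inputs, the classical separator lemma would suffice for our proof. With more classes the conflicts do not form a bipartite graph, and that theory does not apply directly. We overcome this by orienting conflicts along one fixed edit. Chakrabarty & Seshadhri (2024) also follow a fixed coordinate in their proof of the Lehman–Ron theorem. Our weak coupling condition is modelled on the curvature criterion of Erbar et al. (2017).

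## 3 ROBUSTNESS EXTRAPOLATION AND ASSESSMENT

Let $\mu$ be the marginal distribution of $x$. We assume $n\ge2$ and $\mu(x)>0$ for all $x$. Labels may be noisy and may depend on $x$ in any way.

An *edit* $s$ specifies a feature, its old value and a different new value. If $x$ has the old value, $x+s$ denotes the edited input. Put $q_s(x)=\sqrt{\mu(x+s)/\mu(x)}$. In the next definition, $s$ and $t$ range over edits of different features that apply to $x$.

**Definition 2** ***Dependence of the features.*** *The interaction strength of $\mu$ is*

$$\kappa=\max_{x,s,t}\ \log\frac{\mu(x)\,\mu(x+s+t)}{\mu(x+s)\,\mu(x+t)}\ \ge0.$$

*We call $\mu$ weakly coupled if, for all $x$ and $s$,*

$$\sum_t\big(q_t(x+s)-q_t(x)\big)_+<q_s(x).\tag{2}$$

*Let $\rho=\max_{s,x,x'}q_s(x')/q_s(x)$. Set $\theta(\varepsilon)=\min\{\rho,e^{\kappa\varepsilon^2/2}\}$ if $\mu$ is weakly coupled, and $\theta(\varepsilon)=e^{\kappa\varepsilon^2/2}$ otherwise.*

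Independent features give $\theta\equiv1$.

For a dependent example, take an Ising model $\mu(x)\propto\exp(\sum_i b_ix_i+\sum_{i<j}J_{ij}x_ix_j)$ on $\{\pm1\}^n$, with $|b_i|+\sum_j|J_{ij}|\le1/4$ for every $i$. Every $q_s$ lies in $[e^{-1/4},e^{1/4}]$. Flipping feature $i$ changes the value of $q$ for feature $j$ by at most $2|J_{ij}|e^{1/4}$. Since $e^{1/4}/2<e^{-1/4}$, Eq. 2 holds, and $\theta\le\sqrt e$ at all budgets.

### 3.1 Growth of the Optimal Adversarial Risk

**Theorem 1** *Let $1\le r\le\varepsilon$. For every classifier $f$ there is a classifier $f'$, determined by $f$, $\mu$, $r$ and $\varepsilon$, such that*

$$\mathcal R_\varepsilon(f')\le\mathcal R_r(f)+\theta(\varepsilon)\,\frac{\varepsilon-r}{r}\,\mathcal B_r(f)\tag{3}$$

*and $P[f'(x)\ne f(x)]\le\theta(\varepsilon)\frac\varepsilon r\mathcal B_r(f)$. In particular,*

$$\mathcal R^*_\varepsilon\le\theta(\varepsilon)\,\frac\varepsilon r\,\mathcal R^*_r .$$

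*With independent features, $\mathcal R^*_\varepsilon/\varepsilon$ is non-increasing.*

Theorem 1 answers Q1, and its proof is in Appendix C. For example, suppose the features are independent and some classifier has risk 1% against one edit. Then some classifier has risk at most 10% against ten edits, however long the input is.

The hypothesis concerns the marginal $\mu$. Independence within each class does not imply $\kappa=0$.

### 3.2 Repairing a Classifier via Trimming

Call sets $A_1,\dots,A_K$ *$k$-separated* if points of different sets are at distance more than $k$. Empty sets are allowed. Theorem 1 rests on the following statement, proved in Appendices A and B.

**Theorem 2** *Let $A_1,\dots,A_K$ be $k$-separated, with $k\ge1$, and let $G=\mathcal X\setminus\bigcup_cA_c$. For every integer $l\ge k$ there are $l$-separated subsets $A'_c\subseteq A_c$ with*

$$\sum_c\mu(A_c\setminus A'_c)\le\theta(l/2)\,\frac{l-k}{k}\,\mu(G).\tag{4}$$

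With independent features, each extra unit of separation thus costs at most the average cost of the first $k$ units. The points to delete must be chosen with care, because the neighbours of a very small set $G$ can cover almost all of $\mathcal X$.

### 3.3 Provable Assessment via Single-Feature Perturbations

Define the score

$$\mathcal F_\varepsilon(f)=\mathcal R_1(f)+(\varepsilon-1)\,\mathcal B_1(f).$$

It is the mean of a quantity in $[0,\varepsilon]$ that takes $1+n(m-1)$ queries to $f$ per labelled sample.

**Theorem 3** *For every task and every budget,*

$$\frac{\mathcal R^*_\varepsilon}{\theta(\varepsilon)}\le\min_f\mathcal F_\varepsilon(f)\le3\,\mathcal R^*_\varepsilon.$$

*For $K=2$, the constant 3 can be replaced by 2.*

This answers Q2. With independent features, the score of any classifier bounds the risk of its repair at budget $\varepsilon$. Moreover, the repair of a minimizer of the score is optimal up to a factor 3.

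Theorem 2 also carries impossibility results from large budgets down to a single edit.

**Theorem 4** *Suppose that every function on $\mathcal X$ that is 1-Lipschitz for $d$ has variance at most $\sigma^2$, where $\sigma\ge1$. If a binary classifier $f$ predicts each class with probability at least $1/3$, then*

$$\mathcal B_1(f)\ge\frac1{18\,\sigma\,\theta(3\sigma)}.$$

So if $\sigma^2=O(n)$, and $\mu$ either has $\kappa=O(1/n)$ or is weakly coupled with $\rho=O(1)$, then $\mathcal B_1(f)=\Omega(n^{-1/2})$. This is the order attained by majority on uniform bits. Both theorems are proved in Appendix C.

## 4 CASE STUDY

We test the bounds on tasks over $\{0,1\}^n$, with $n$ even and tending to infinity. The *level* $|x|$ is the number of ones in $x$. The calculations are in Appendix D.

**Observation 1 (The linear factor is exact.)** *Let $x$ be uniform, and let the label be the parity of $\lfloor|x|/L\rfloor$ for a fixed integer $L$. Then $\mathcal R^*_\varepsilon\to2\varepsilon/L$ for every $\varepsilon\le L/4$.*

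Thus Eq. 1 can be an equality in the limit all the way up to risk 1/2, the largest value possible with two classes.

**Observation 2 (The dependence exponent is exact.)** *Let $\mu(x)\propto\exp(\frac\kappa2(|x|-n/2)^2)$, and let the label indicate whether $|x|>n/2$. The interaction strength is $\kappa$, and*

$$\liminf_{n\to\infty}\ \mathcal R^*_\varepsilon/\mathcal R^*_1\ge\tfrac12e^{\kappa(\varepsilon^2-1)/2}.$$

**Observation 3 (The repair is necessary.)** *With uniform inputs and the majority label, there are classifiers with $\mathcal R_1(f)\to0$ and $\mathcal R_2(f)\to1$.*

**Observation 4 (Concavity fails.)** *There is a task with uniform inputs for which $\mathcal R^*_1+\mathcal R^*_3>2\mathcal R^*_2$.*

The average return of the budget therefore diminishes, but its marginal return need not.

## 5 CONCLUSION

With independent or weakly coupled categorical features, the unavoidable adversarial risk grows at most linearly in the attack budget, up to the factor $\rho$. Any faster growth belongs to the particular classifier and can be removed. Our repair is a finite procedure on the whole input space, and we do not claim that it is efficient. Whether a comparable repair can be evaluated with a number of queries polynomial in $n$, $m$ and $\varepsilon$ remains open.

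## REFERENCES

Anonymous. Towards understanding the robustness against evasion attack on categorical inputs. Manuscript, n.d.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

L. Bungert and K. Stinson. Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calc. Var. PDE*, 2024.

P. Buser. A note on the isoperimetric constant. *Ann. Sci. École Norm. Sup.*, 1982.

D. Chakrabarty and C. Seshadhri. Directed hypercube routing, a generalized Lehman-Ron theorem, and monotonicity testing. arXiv:2409.02206, 2024.

D. I. Diochnos, S. Mahloujifar, and M. Mahmoody. Adversarial risk and robustness: General definitions and implications for the uniform distribution. In *NeurIPS*, 2018.

M. Erbar, C. Henderson, G. Menz, and P. Tetali. Ricci curvature bounds for weakly interacting Markov chains. *Electron. J. Probab.*, 2017.

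O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In *SODA*, 2020.

N. García Trillos, M. Jacobs, and J. Kim. The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 2023.

B. Klartag, G. Kozma, P. Ralli, and P. Tetali. Discrete curvature and abelian groups. *Canad. J. Math.*, 2016.

E. Lehman and D. Ron. On disjoint chains of subsets. *J. Combin. Theory Ser. A*, 2001.

E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.*, 2009.

G. Petridis. Plünnecke's inequality. *Combin. Probab. Comput.*, 2011.

H. Plünnecke. Eine zahlentheoretische Anwendung der Graphentheorie. *J. Reine Angew. Math.*, 1970.

M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. In *ICML*, 2020.

I. Z. Ruzsa. An application of graph theory to additive number theory. *Scientia Ser. A*, 1989.

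Y.-Y. Yang, C. Rashtchian, Y. Wang, and K. Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. In *AISTATS*, 2020.

H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, and M. Jordan. Theoretically principled trade-off between robustness and accuracy. In *ICML*, 2019.

## A PROOFS FOR THE LEMMAS ON LAYERED GRAPHS

Consider a directed graph on disjoint layers $L_0,\dots,L_h\subseteq\mathcal X$, with $h\ge1$. Each arc is a single edit leading from one layer to the next. A *full path* runs from $L_0$ to $L_h$. A *separator* is a vertex set that meets every full path.

We assume that the graph is *closed under swaps*. This means that in every path $p\to z\to v$ the two edits act on different features, and that making them in the other order gives a path $p\to z_v\to v$ of the graph. For a fixed arc $p\to z$, the points $z_v$ differ from each other and from $z$.

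Positive vertex weights $\nu$ are *admissible* if the following holds both in the graph and in its reversal. For every arc $p\to z$ and every set $V$ of out-neighbours of $z$,

$$\sum_{v\in V}\sqrt{\frac{\nu(v)}{\nu(z)}}<\sqrt{\frac{\nu(z)}{\nu(p)}}+\sum_{v\in V}\sqrt{\frac{\nu(z_v)}{\nu(p)}}.\tag{5}$$

**Lemma 1** *For admissible weights, every separator of minimum weight lies in $L_0\cup L_h$.*

*Proof.* Let $X$ be a minimum separator, and suppose $Z=X\cap L_j\neq\emptyset$ for some $0<j<h$. Let $P\subseteq L_{j-1}$ consist of the vertices reached from $L_0$ by a path avoiding $X$. Let $T\subseteq L_{j+1}$ consist of the vertices from which a path avoiding $X$ reaches $L_h$.

The middle vertex of any path from $P$ to $T$ lies in $Z$. By minimality, each $z\in Z$ has an in-neighbour in $P$ and an out-neighbour in $T$.

Write $C(U,U')$ for the sum of $\sqrt{\nu(u)\nu(u')}$ over the arcs from $U$ to $U'$. Reversing the graph if necessary, assume $C(P,Z)\le C(Z,T)$. For $z\in Z$ and $p\in P$, put

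$$\phi(z)=\frac{C(\{z\},T)}{\nu(z)},\qquad\psi(p)=\frac{C(\{p\},Z)}{\nu(p)}.$$

Given an arc $p\to z$, apply Eq. 5 to the out-neighbours of $z$ in $T$. The points $z$ and $z_v$ are distinct members of $Z$, so $\phi(z)<\psi(p)$.

Let $Z_a=\{z\in Z:\phi(z)>a\}$, and let $P_a$ be its set of in-neighbours in $P$. Then

$$\int_0^\infty\nu(P_a)\,da<\sum_{p\in P}\nu(p)\psi(p)=C(P,Z)\le C(Z,T)=\int_0^\infty\nu(Z_a)\,da.$$

Hence $\nu(P_a)<\nu(Z_a)$ for some $a$. A full path that avoids $X\setminus Z_a$ meets $X$ only in $Z_a$, and its preceding vertex then lies in $P_a$. So $(X\setminus Z_a)\cup P_a$ is a lighter separator, a contradiction. ∎

For $W\subseteq L_h$, let $\Gamma[W]$ be the subgraph induced by $W$ and all vertices from which $W$ can be reached. Let $W_0$ be its part in $L_0$. This subgraph is closed under swaps, and the weights remain admissible on it.

**Lemma 2** *Let $W$ be inclusion-minimal among the nonempty subsets of $L_h$ with $\nu(W_0)\le\nu(W)$. Then every separator of $\Gamma[W]$ has weight at least $\nu(W_0)$.*

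*Proof.* By Lemma 1, a minimum separator $X$ lies in $W_0\cup W$. Put $U=W\setminus X$. Then $U_0\subseteq X$, so

$$\nu(X)\ge\nu(U_0)+\nu(W)-\nu(U).$$

If $U=W$, the right side equals $\nu(W_0)$. Otherwise minimality gives $\nu(U_0)\ge\nu(U)$, and the right side is at least $\nu(W)\ge\nu(W_0)$. ∎

## B PROOF FOR THEOREM 2

Fix $h$ with $k\le h<l$, and let $B_c\subseteq A_c$ be $h$-separated. A *conflict* is a walk $z_0,\dots,z_{h+1}$ of single edits from some $B_c$ to some $B_e$ with $e\ne c$. We call $c$ its source and $e$ its target. The sets are $(h+1)$-separated exactly when there is no conflict. We use three facts.

**(F1)** A walk between different classes has at least $h+1$ steps. Hence the edits of a conflict act on distinct features, and reordering them gives another conflict. Also, $d(z_j,B_c)=j$ and $d(z_j,B_e)=h+1-j$.

**(F2)** At least $k$ of the points $z_1,\dots,z_h$ lie in $G$. To see this, take the last point of the conflict in $A_c$ and the next point outside $G$. They belong to different classes, so they are more than $k$ steps apart.

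**(F3)** Suppose two conflicts pass through one point, at positions $j$ and $j'$, and the source of each differs from the target of the other. Exchanging their tails gives two walks between different classes, of lengths $h+1\pm(j-j')$. Thus $j=j'$, and both new walks are conflicts.

**Lemma 3** *If a conflict exists, then there are a nonempty set $Y\subseteq\bigcup_cB_c$ and a set $F\subseteq G$ such that:*

1. *every point of $F$ lies on a conflict;*
2. *every conflict that meets $F$ has an endpoint in $Y$;*
3. $k\,\mu(Y)\le\theta(l/2)\,\mu(F)$.

*Proof.*

**Step 1: one edit orients the conflicts.** Choose an edit $s$ that is the last step of some conflict. Call a conflict whose last step is $s$ an *$s$-conflict*. Let $L_j$, for $0\le j\le h$, be the set of points at position $j$ of $s$-conflicts. Let $\Gamma_s$ have the arcs $z_j\to z_{j+1}$, for $j<h$, of these conflicts.

Suppose $x$ is at a position $j\le h$ of an $s$-conflict. By (F1), we can move $s$ so that it is made immediately after $x$. Passing from $x$ to $x+s$ therefore increases the distance to the source class and decreases the distance to the target class.

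Consequently, no class is the source of one $s$-conflict and the target of another when both contain $x$ at positions at most $h$. So (F3) applies to any two such conflicts. It follows that the layers $L_j$ are disjoint. By repeated exchange of tails, every full path of $\Gamma_s$, followed by $s$, is a conflict. Every path of $\Gamma_s$ extends to a full path, so (F1) shows that $\Gamma_s$ is closed under swaps.

Let $\bar s$ be the inverse edit. The map

$$(z_0,\dots,z_h,z_h+s)\mapsto(z_h+s,\dots,z_0+s,z_0)$$

is a bijection from $s$-conflicts to $\bar s$-conflicts. The layers of $\Gamma_{\bar s}$ are therefore $\bar L_j=L_{h-j}+s$.

**Step 2: weights.** In either graph, give a point $x$ of layer $j$ the weight $\nu(x)=\omega_j\mu(x)$, with $\omega_j$ chosen as follows.

- If $\theta(l/2)=e^{\kappa l^2/8}$, take $\omega_j=e^{\kappa j(h+1-j)/2}$. Then $\omega_j^2=e^\kappa\omega_{j-1}\omega_{j+1}$. Hence $\nu(p)\nu(v)\le\nu(z)\nu(z_v)$ for every path $p\to z\to v$. This gives Eq. 5 term by term, in both directions.
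- Otherwise $\mu$ is weakly coupled and $\theta(l/2)=\rho$. Take $\omega_j=\rho^{j/h}$. All terms of Eq. 5 acquire the same factor $\rho^{\pm1/(2h)}$, so Eq. 5 follows from Eq. 2.

In both cases the weights are admissible, $\omega_0=1$, and $\omega_j\le\theta(l/2)$.

Put $\lambda(x)=\mu(x+s)/\mu(x)$. Every full path of $\Gamma_s$ satisfies

$$\lambda(z_h)\le\omega_h^2\,\lambda(z_0).\tag{6}$$

In the first case this holds because each arc multiplies $\lambda$ by at most $e^\kappa$. In the second it follows from the definition of $\rho$.

**Step 3: choice of direction.** We claim that, in $\Gamma_s$ or in $\Gamma_{\bar s}$, some nonempty subset $W$ of the last layer has $\nu(W_0)\le\nu(W)$.

Suppose this fails in $\Gamma_s$. Taking $W=\{x\in L_h:\lambda(x)>a\}$ and using Eq. 6, we get, for every $a>0$,

$$\mu\{x\in L_0:\omega_h^2\lambda(x)>a\}\ge\omega_h\,\mu\{x\in L_h:\lambda(x)>a\}.$$

Integrating over $a$ gives $\omega_h^2\mu(L_0+s)\ge\omega_h\mu(L_h+s)$. This says that $\mu(\bar L_0)\le\omega_h\mu(\bar L_h)$, so the whole last layer of $\Gamma_{\bar s}$ qualifies.

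Exchanging $s$ and $\bar s$ if necessary, choose an inclusion-minimal such $W$ in $\Gamma_s$. Let $Y=W_0$, and let $F$ be the set of vertices of $\Gamma_s[W]$ that lie in $G$. Then $Y$ is nonempty and property 1 holds.

**Step 4: property 2.** A point $x\in F$ lies on an $s$-conflict $\pi$ whose point at position $h$ is in $W$. Let $c$ and $e$ be the source and target of $\pi$.

Let $\pi'$ be any conflict through $x$. If its source is $e$ or its target is $c$, reverse it. Afterwards its source differs from $e$ and its target differs from $c$. By (F3), following $\pi'$ up to $x$ and then following $\pi$ gives an $s$-conflict through $W$. Its first point is an endpoint of $\pi'$ and lies in $W_0=Y$.

**Step 5: property 3.** For a vertex $x$ of $\Gamma_s[W]$, let $N(x)$ be the least number of points of $F$ on a path from $Y$ to $x$, counting $x$ itself. Along any full path, $N$ starts at 0 and, by (F2), ends at a value of at least $k$. It rises by at most one per step, and only on entering a point of $F$.

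The sets $\{x\in F:N(x)=i\}$, for $i=1,\dots,k$, are thus disjoint separators. Lemma 2 gives

$$k\,\mu(Y)\le\nu(F)\le\theta(l/2)\,\mu(F).\qquad∎$$

To finish the proof of Theorem 2, apply Lemma 3, delete $Y$, and repeat until no conflict remains. The process stops because each $Y$ is nonempty. Deletion creates no conflicts, so properties 1 and 2 make the successive sets $F$ disjoint.

By property 3, passing from $h$-separation to $(h+1)$-separation therefore costs at most $\theta(l/2)\mu(G)/k$. Summing over $h=k,\dots,l-1$, always with the original set $G$, proves Eq. 4. ∎

## C PROOFS FOR THEOREMS 1, 3 AND 4

The *$r$-cores* of $f$ are the sets

$$A_c=\{x:f(\hat x)=c\text{ whenever }d(x,\hat x)\le r\}.$$

They are $2r$-separated, since two balls of radius $r$ meet when their centres are within distance $2r$. The complement $G$ of their union has mass $\mathcal B_r(f)$. Also, $\mathcal R_r(f)=P[x\notin A_y]$.

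**Proof of Theorem 1.** Apply Theorem 2 to the $r$-cores, with $k=2r$ and $l=2\varepsilon$. The $\varepsilon$-neighbourhoods of the sets $A'_c$ are disjoint. Let $f'=c$ on the neighbourhood of $A'_c$, and $f'=f$ elsewhere. Then

$$\mathcal R_\varepsilon(f')\le P[x\notin A'_y]\le\mathcal R_r(f)+\sum_c\mu(A_c\setminus A'_c),$$

which gives Eq. 3. The two classifiers agree on $\bigcup_cA'_c$, whose complement has mass at most $\theta(\varepsilon)\frac\varepsilon r\mathcal B_r(f)$. For the bound on $\mathcal R^*_\varepsilon$, take $f$ optimal at budget $r$, and use $\mathcal B_r(f)\le\mathcal R_r(f)$ and $\theta\ge1$. ∎

**Proof of Theorem 3.** Eq. 3 with $r=1$ gives $\mathcal R^*_\varepsilon\le\theta(\varepsilon)\mathcal F_\varepsilon(f)$ for every $f$.

The upper bound is trivial for $\varepsilon=1$. For $\varepsilon\ge2$ we use a standard threshold rounding. Let $A_c$ be the $\varepsilon$-cores of an optimal classifier, so that $\mu(G)\le\mathcal R^*_\varepsilon$. Put $D(x)=d(x,\bigcup_cA_c)$.

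For $1\le j\le\varepsilon-1$, let $f_j(x)=c$ if $d(x,A_c)\le j$, and $f_j(x)=1$ if there is no such $c$. The 1-cores of $f_j$ contain the sets $A_c$, so $\mathcal R_1(f_j)\le\mathcal R^*_\varepsilon$.

A single edit can change $f_j$ only at points with $D\in\{j,j+1\}$, and these lie in $G$. Hence $\sum_j\mathcal B_1(f_j)\le2\mu(G)$. Some $j$ has $(\varepsilon-1)\mathcal B_1(f_j)\le2\mathcal R^*_\varepsilon$, which gives the constant 3.

For $K=2$, instead predict class 1 exactly when $d(x,A_1)\le j$, for $j=1,3,\dots,2\varepsilon-1$. The 1-cores again contain $A_1$ and $A_2$. The $\varepsilon$ unstable sets are now disjoint subsets of $G$, so one has mass at most $\mathcal R^*_\varepsilon/\varepsilon$. ∎

**Proof of Theorem 4.** Suppose the bound fails. Put $\varepsilon=\lceil2\sigma\rceil\le3\sigma$, and apply Theorem 2 to the 1-cores of $f$ with $k=2$ and $l=2\varepsilon$. The complement of $A'_1\cup A'_2$ has mass at most $\varepsilon\theta(\varepsilon)\mathcal B_1(f)<1/6$. So both sets have mass at least $1/6$.

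The 1-Lipschitz function $d(\cdot,A'_1)$ vanishes on $A'_1$ and exceeds $4\sigma$ on $A'_2$. Its variance is at least

$$\tfrac16\min_a\big[a^2+(4\sigma-a)_+^2\big]=\tfrac43\sigma^2,$$

a contradiction. ∎

## D EXPLANATION OF THE OBSERVATIONS

Suppose a task on $\{0,1\}^n$ is invariant under permutations of the features. A *cell* is an event $\{|x|=u,\ y=c\}$.

Take two cells with different labels whose levels differ by at most $2\varepsilon$. Their conditional inputs can be coupled as nested sets, and the two $\varepsilon$-balls then always meet. So the two conditional risks of any classifier sum to at least 1. For any collection of such pairs $(E,E')$ that uses each cell at most once, it follows that

$$\mathcal R^*_\varepsilon\ge\sum_{(E,E')}\min\{P(E),P(E')\}.\tag{7}$$

**Observation 1.** The residue of $|x|$ modulo $L$ is asymptotically uniform. The labelling function is unstable on $2\varepsilon$ residues, so its risk tends to $2\varepsilon/L$.

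For the lower bound, pair level $jL-u$ with level $jL-u+2\varepsilon$, for all $j$ and $1\le u\le2\varepsilon$. The pairs are disjoint because $4\varepsilon\le L$. The total variation distance between the binomial law and its shift by $2\varepsilon$ tends to zero. So the right side of Eq. 7 also tends to $2\varepsilon/L$.

**Observation 2.** Every mixed second difference of $\log\mu$ equals $\pm\kappa$. Let $a_u$ be the mass of level $n/2+u$. Then $a_u=a_{-u}$, and $a_u/a_0\to e^{\kappa u^2/2}$ for fixed $u$.

The labelling function gives $\mathcal R^*_1\le a_0+a_1$. Pairing the levels $n/2\pm\varepsilon$ gives $\mathcal R^*_\varepsilon\ge a_\varepsilon$. The ratio of these two bounds tends to

$$\frac{e^{\kappa\varepsilon^2/2}}{1+e^{\kappa/2}}\ge\tfrac12e^{\kappa(\varepsilon^2-1)/2}.$$

**Observation 3.** Let $n=2\ell$, with $\ell+1$ a power of two. Let $H$ be the product of two Hamming codes of length $\ell$. It has density $(\ell+1)^{-2}$, and every input is within distance 2 of it.

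Let $f$ be wrong exactly on $H$. The 1-neighbourhood of $H$ has mass $O(1/n)$. Two edits can change the majority label only on a set of mass $O(n^{-1/2})$. Hence $\mathcal R_1(f)=O(n^{-1/2})$ and $\mathcal R_2(f)=1-O(n^{-1/2})$.

**Observation 4.** Use label 1 up to level $n/2$, a fair coin on the next four levels, and label 2 above them. Let $a$ be the mass of level $n/2$. A threshold in the middle of the four noisy levels gives $\mathcal R^*_2\le(4+o(1))a$.

In Eq. 7, pair label 1 at level $u$ with label 2 at level $u+2\varepsilon$. Up to factors $1+o(1)$, the contributions are as follows.

- For $\varepsilon=1$, six pairs contribute $a/2$ each.
- For $\varepsilon=3$, eight pairs contribute $a/2$ each and two contribute $a$ each.

Thus $\mathcal R^*_1+\mathcal R^*_3\ge(9-o(1))a$, which exceeds $2\mathcal R^*_2$ for large $n$.
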